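# Meta-learning for mixed linear regression without heavy tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labelled data is often scattered over many related tasks, each with very few examples. Kong, Somani, Song, Kakade and Oh asked when such tasks can replace data-rich ones. In their model, each task is one of $k$ linear regressions in $\mathbb R^d$ with an unknown isotropic sub-Gaussian design. Their algorithm needs tasks with about $\sqrt k$ examples. Later polynomial-time algorithms need either tasks with $k^{\Omega(1)}$ examples or a Gaussian design. We prove that two examples per task suffice for every design in the model. From $d\cdot\mathrm{poly}(k)$ such tasks, a polynomial-time algorithm learns to solve a new task from $O(\log^3k)$ examples, with no assumption on separation or mixing weights. This holds even though these tasks need not identify the mixture. Instead of the mixture, the algorithm learns a tractable convex set of polylogarithmic Gaussian width that captures the regression vectors. The guarantee becomes false if tasks have one example, or if sub-Gaussianity is replaced by any fixed number of moment bounds.

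## 1 Introduction

A hospital sees many patients a few times each, and a recommender sees many users who rate a few items each. No single source supports a model of its own. Meta-learning pools the sources so that the next one can be fitted from a handful of examples. How small can the past tasks be for this to work?

Kong et al. [KSS+20] study this question when each task is drawn from a mixture of $k$ linear regressions. *Light* tasks, with two examples each, reveal the span of the regression vectors. A new task then still has $k$ unknowns. To get down to $O(\log k)$ examples, they recover the mixture by clustering about $k^{3/2}$ *heavy* tasks with about $\sqrt k$ examples each. They ask whether smaller heavy tasks suffice, and how their size trades off against their number.

Later progress has taken two directions. Sum-of-squares methods reduce the size to $k^{\gamma}$, using $k^{\Theta(1/\gamma)}$ or more heavy tasks [KSKO20, DKK+25]. When the design and the noise are exactly Gaussian, the law of an example can be learned in polynomial time from tasks of size one [DK25, CQW26].

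For general designs there is an obstruction. Let $x$ be uniform on $\{\pm1\}^5$. Consider the uniform priors on the even and on the odd permutations of $(1,2,3,4,5)/8$. For any two covariate vectors, some two coordinates agree in both. Swapping these coordinates exchanges the priors and preserves both labels. So the priors have disjoint supports, yet infinitely many light tasks cannot distinguish them. Similar examples exist for every fixed task size.

We show that this obstruction does not prevent few-shot prediction.

**Corollary 1.1** (Special case of Theorem 2 and Corollary 4.2, informal). *For every isotropic sub-Gaussian design, a polynomial-time algorithm given*
$$n_L=d\cdot\mathrm{poly}(k)\ \text{ tasks with }\ t_L=2\ \text{ examples each}$$
*solves a new task to any constant accuracy from $O(\log^3k)$ examples. For a balanced mixture, a further $n_H=O(k\log k)$ tasks with $t_H=O(\log^3k)$ examples each recover all the regression vectors to that accuracy.*

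A new task needs $\Omega(\log k)$ examples even when the prior is known [KSS+20]. Light tasks alone therefore come within a polylogarithmic factor of knowing the prior. For recovery, the heavy tasks can be both few and small.

## 2 Problem formulation and notations

A random vector $Z$ is *$K$-sub-Gaussian* if $\mathbb E e^{\langle v,Z\rangle}\le e^{K^2\|v\|^2/2}$ for all $v$. The following is the model of [KSS+20], without its separation and minimum-weight conditions.

**Assumption 1.**

(i) Tasks are independent, and each has a hidden type $i\in[k]$ with probability $p_i$. Given the type, its examples $(x,y)$ are i.i.d. The covariate has the same law $\mathcal P_x$ in all types. This law is $K$-sub-Gaussian and isotropic, meaning $\mathbb E xx^\top=I_d$.

(ii) In type $i$, we have $y=\langle w_i,x\rangle+\xi$ with $\|w_i\|\le1$. The noise $\xi$ is independent of $x$ and is $s_i$-sub-Gaussian with $s_i\le 1$. Its law may depend on $i$.

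The learner knows only upper bounds $k$, $K$ and $\sigma\ge\max_i s_i$. The choice $\sigma=1$ is always valid. A *pair* is a task with two examples $(x,y),(x',y')$. Running times count operations on real numbers, with exponentials and eigendecompositions as primitives.

**Notations.** We write $\mathbb E_i$ for expectation under type $i$, and $\|\cdot\|$ for the Euclidean or operator norm. For a bounded set $S$ and a standard Gaussian vector $g$, put
$$\mathsf N_S(z)=\sup_{v\in S}|\langle v,z\rangle|,\qquad \omega(S)=\mathbb E\,\mathsf N_S(g).$$
We call $\omega(S)$ the *Gaussian width*. Both quantities are zero if $S$ is empty. For symmetric $A$, the columns of $\mathrm{top}_k(A)$ are orthonormal eigenvectors for the $k$ largest eigenvalues, or for all eigenvalues if there are fewer. Also $\mathrm{sym}(A)=(A+A^\top)/2$. The letter $C$ denotes absolute constants that may change from line to line.

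The algorithm has one parameter, a power of two $\Lambda\ge\max\{k,K,C_0\}$, where $C_0$ is a sufficiently large absolute constant. We set
$$L=\log\Lambda,\quad J=\Lambda^{34},\quad R=J^4,\quad H=5\log_2\Lambda,\quad \lambda_*=\frac{\sqrt L}{12K},\quad \lambda_\ell=2^{\ell-H}\lambda_* .$$
A type is *regular* if it satisfies (ii) and $p_i\ge1/\Lambda$.

## 3 Algorithm

### 3.1 Intuitions behind the algorithm design

> **Algorithm 1**
>
> **Meta-learning** (each step uses fresh pairs)
> 1. *Subspace estimation.* Compute an orthonormal matrix $U\in\mathbb R^{d\times r}$, $r=\min\{k,d\}$, whose range nearly contains each regular $w_i$. Write $\tilde x=U^\top x$ and $\tilde w_i=U^\top w_i$.
> 2. *Feature learning.* For $\lambda=\pm\lambda_1,\dots,\pm\lambda_H$, learn at most $k$ functions whose span nearly contains each regular $e^{\lambda\langle w_i,x\rangle}$.
> 3. *Convex relaxation.* Use these features to define a convex set $\mathcal W\subset\mathbb R^r$.
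>
> **Prediction**
>
> 4. *Projection.* Average $y\tilde x$ over the new task, with clipped labels, and project the result onto $\mathcal W$.

**Subspace estimation.** This step is that of [KSS+20], run to higher accuracy. It confines the regression vectors to a ball of width about $\sqrt k$. A new task costs about the squared width in examples, so we need a much smaller set.

**Feature learning.** Whatever the noise law, $\mathbb E_i[e^{\lambda y}\mid x]$ is a multiple of $e^{\lambda\langle w_i,x\rangle}$. The correlation between the two examples of a pair is thus a kernel of rank at most $k$ whose range is spanned by these exponentials. We find this range by increasing $\lambda$ in small steps $h$, using
$$e^{(\lambda+h)\langle w,x\rangle}\approx e^{\lambda\langle w,x\rangle}(1+h\langle w,x\rangle).$$
The next span lies close to the span of the current features multiplied by affine functions. That space has dimension $O(k^2)$. Least squares and an eigendecomposition reduce it to dimension $k$ again.

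**Convex relaxation.** In a function space of small dimension, all functions that are bounded on a sample are simultaneously bounded at a typical fresh point, up to a polynomial factor. For a function of the form $e^{\lambda_*\langle v,x\rangle}$, a polynomial bound gives $\langle v,x\rangle=O(K\sqrt{\log\Lambda})$.

Requiring the exponentials of $v$ to lie in the learned spans is not a convex condition. However, we only need a function in the top span that *dominates* the exponential. Domination can be enforced by repeated squaring, which has a semidefinite relaxation. The resulting set $\mathcal W$ may contain vectors far from every $\tilde w_i$, as the permutation example requires. But $\mathsf N_{\mathcal W}(\tilde x)$ is typically small.

**Projection.** An average over a new task can point in directions that no single covariate takes. We therefore need a bound on the Gaussian width, and not only on $\mathsf N_{\mathcal W}(\tilde x)$. For isotropic sub-Gaussian designs, a duality argument converts one bound into the other at the cost of one logarithm.

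## 4 Main results

### 4.1 Meta-learning

**Theorem 1** (Meta-learning). *Under Assumption 1(i), steps 1–3 use $d\Lambda^C$ pairs and $\mathrm{poly}(d,\Lambda)$ time. They return $U$ and a convex set $\mathcal W\subseteq\{v:\|v\|\le2\}$, described by a semidefinite program of size $\Lambda^C$. With probability at least $1-1/\Lambda$:*

*(a) every regular type satisfies $\tilde w_i\in\mathcal W$ and $\|w_i-U\tilde w_i\|\le1/\Lambda$;*

*(b) $\omega(\mathcal W)\le CK^2\log^{3/2}\Lambda$.*

**Remark 4.1** (The other types). Types that are not regular may have arbitrary labels. We can therefore apply the theorem to rescaled residuals $(y-\langle\beta,x\rangle)/\rho$, even when most types are much farther than $\rho$ from $\beta$. Doing so repeatedly brings the error below the noise level.

### 4.2 Prediction

**Theorem 2** (Prediction). *Suppose Assumption 1 holds with all $s_i\le\sigma$, where $\sigma\in(0,1]$. Let $\epsilon,\delta\in(0,1/2]$ and $\kappa=\lceil\log_2(1/\sigma)\rceil$. Let $\Lambda$ be the least power of two above $C_0Kk(\kappa+1)/(\epsilon\delta)$. There is a $\mathrm{poly}(d,\Lambda)$-time algorithm that takes $d\Lambda^C$ pairs and*
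$$\tau=CK^8\,(\kappa+\epsilon^{-4})\,\log(2K/\epsilon)\,\log^3\Lambda$$
*examples from a new task of type $z\sim p$. With probability at least $1-\delta$, its output satisfies*
$$\|\hat\beta-w_z\|\le\epsilon\sigma .$$
*On this event, its mean squared error on a test example exceeds the noise variance by at most $\epsilon^2\sigma^2$.*

Without noise, any $\sigma>0$ is allowed, and the cost is polylogarithmic in the inverse error. Applying the theorem to a few heavier tasks recovers the regression vectors.

**Corollary 4.2** (Recovery). *In the setting of Theorem 2, suppose all $p_i\ge p_{\min}$. Take $n_H=\lceil p_{\min}^{-1}\log(2k/\delta)\rceil$ further tasks with $t_H=\tau$ examples each, where all parameters of Theorem 2 are computed with $\delta/(2n_H)$ in place of $\delta$. With probability $1-\delta$, every type occurs among these tasks, and each task's regression vector is estimated within $\epsilon\sigma$.*

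*If the $w_i$ are $\Delta$-separated and $K$ is constant, then $t_H=\tilde O(1+\sigma^4/\Delta^4)$ suffices to cluster these tasks exactly and to estimate each $w_i$ within $\Delta/10$. Here $\tilde O$ hides a polynomial in $\log(4k/(p_{\min}\Delta\delta))$.*

**Remark 4.3** (Dependency in $k$). For balanced mixtures with constant separation, the heavy tasks contain $\tilde O(k)$ examples in total, against about $k^2$ in [KSS+20]. The price is paid in light tasks. Their number is still linear in $d$, but its degree in $k$ is very large. We have not optimized it and do not claim that the algorithm is practical.

### 4.3 Lower bounds

These bounds are information-theoretic, and they hold with unlimited training tasks. The first shows that recovery, unlike prediction, needs some tasks of polylogarithmic size.

**Proposition 4.4** (The prior is not identifiable). *For $t\ge2$, let $x$ be uniform on $\{\pm1\}^{2t}$. There are disjoint sets $A,B$ in the unit ball, of equal size $k\le2^{12t^2}$ and with $A\cup B$ being $2^{-7t}$-separated, whose uniform priors give the same law to tasks with at most $t$ examples. This holds for any common noise law.*

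The other two show that the task size and the tail assumption in Theorem 2 are needed.

**Proposition 4.5** (One example per task is not enough). *Let $k=2$, let $x$ be uniform on $\{\pm1\}^d$, and let there be no noise. If training tasks have one example and $1\le\tau\le\log_2d$, then every learner has $\mathbb E\|\hat\beta-w_z\|^2\ge1/2$ for some prior.*

**Proposition 4.6** (Finitely many moments are not enough). *Let $q,t\ge2$, and let $d\ge q$ be a power of two. There is a design on $\{\pm1\}^d$, with the same moments up to order $q$ as the uniform law, for which the following holds without noise. If training tasks have $t$ examples and $\tau\le d/(4\log(d+1))$, then every learner has $\mathbb E\|\hat\beta-w_z\|^2\ge1/2$ for some prior on at most $k=(2d)^{(q+1)t}$ unit vectors.*

For fixed $q$ and $t$, this design forces $\tau=k^{\Omega(1)}$.

## 5 Details of the algorithm and the analyses

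We specify each step and state its guarantee. Proofs are in Appendices A and B.

### 5.1 Subspace estimation

Put $\bar y=y\mathbf 1\{|y|\le R\}$. Let $\hat M$ be the average of $\mathrm{sym}(\bar y\bar y'xx'^\top)$ over the pairs, and let $U=\mathrm{top}_k(\hat M)$.

**Lemma 5.1** (Learning the subspace). *With $d\Lambda^C$ pairs, with probability at least $1-1/J$,*
$$\|w_i-U\tilde w_i\|\le1/J\quad\text{for every regular } i. \tag{1}$$

### 5.2 Feature learning

> **Algorithm 2** (Features for a given $\lambda$)
>
> Set $h=\lambda/J$ and $\phi_0\equiv1$. For $j=1,\dots,J$, draw fresh pairs and compute:
> 1. $\Phi(x)=\phi_{j-1}(x)\otimes(1,\tilde x)$ and $\psi(y)=\min\{e^{jhy},R\}$;
> 2. the average $\hat\Sigma$ of $\Phi(x)\Phi(x)^\top$, and the average $\hat\Gamma$ of $\mathrm{sym}\big(\psi(y)\psi(y')\Phi(x)\Phi(x')^\top\big)$;
> 3. $S=\hat\Sigma+R^{-2}I$ and $V=\mathrm{top}_k(S^{-1/2}\hat\Gamma S^{-1/2})$;
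> 4. $\chi(x)=V^\top S^{-1/2}\Phi(x)$ and $\phi_j(x)=\chi(x)\mathbf 1\{\|\chi(x)\|\le R\}$.
>
> Output $\phi^\lambda=\phi_J$.

The map $\phi^\lambda$ has at most $k$ coordinates, and its norm is at most $R$ everywhere.

**Lemma 5.2** (Learning the exponentials). *Suppose (1) holds and $|\lambda|\le\lambda_*$. With $\Lambda^C$ pairs, with probability at least $1-1/J$, each regular $i$ has a vector $a$ such that*
$$\|a\|\le\sqrt\Lambda,\qquad \big\|e^{\lambda\langle w_i,x\rangle}-\langle a,\phi^\lambda(x)\rangle\big\|_{L^2}\le\Lambda^{-15}. \tag{2}$$

**Time complexity:** The map is stored as $J$ matrices of size $\mathrm{poly}(k)$. Given $\tilde x$, evaluating it takes $J\,\mathrm{poly}(k)$ operations.

### 5.3 Convex relaxation

Draw $m=\Lambda^6$ fresh covariates $x_1,\dots,x_m$. For a sign $\varsigma\in\{\pm1\}$, put $\varphi_0(x)=(1,\tilde x)$ and $\varphi_\ell=\phi^{\varsigma\lambda_\ell}$ for $1\le\ell\le H$.

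A vector $v$ belongs to $\mathcal W$ if $\|v\|\le2$ and the following system is feasible for each sign. Set $a_0=(1,\varsigma\lambda_0v)$. The unknowns are vectors $a_1,\dots,a_H$ and symmetric matrices $M_0,\dots,M_{H-1}$. The constraints, for $0\le\ell<H$ and $n\in[m]$, are
$$M_\ell\succeq a_\ell a_\ell^\top,\qquad \operatorname{tr}M_\ell\le\Lambda^2,\qquad\|a_{\ell+1}\|\le\Lambda, \tag{3}$$
$$\big|\varphi_\ell(x_n)^\top M_\ell\,\varphi_\ell(x_n)-\langle a_{\ell+1},\varphi_{\ell+1}(x_n)\rangle\big|\le\Lambda^{-9}, \tag{4}$$
$$|\langle a_H,\varphi_H(x_n)\rangle|\le\Lambda. \tag{5}$$
By Schur complements, these are semidefinite constraints jointly in $v$ and the unknowns. We call the joint feasible region, for both signs, the *lift* of $\mathcal W$.

**Lemma 5.3** (The relaxation). *Suppose (1) holds, and (2) holds for all $\lambda=\pm\lambda_1,\dots,\pm\lambda_H$. With probability at least $1-3\Lambda^{-3/2}$:*

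*(a) for every regular $i$, the lift contains a ball of radius $R^{-4}$ whose center has $v=\tilde w_i$;*

*(b) $\|\mathsf N_{\mathcal W}(\tilde x)\|_{L^2}\le CK\sqrt L$ for a fresh covariate $x$.*

**Lemma 5.4** (From the design to the Gaussian width). *If $Z\in\mathbb R^r$ is isotropic and $K$-sub-Gaussian, then every bounded $S\subset\mathbb R^r$ satisfies*
$$\omega(S)\le CK\log(r+1)\,\|\mathsf N_S(Z)\|_{L^2}.$$

### 5.4 Projection

For a target accuracy $\epsilon$, set $T=CK\sqrt{\log(2K/\epsilon)}$. Let $\hat b$ be the average of $y\mathbf 1\{|y|\le T\}\tilde x$ over the examples of the new task. Run the ellipsoid method on the lift to find $\hat v\in\mathcal W$ with
$$\|\hat v-\hat b\|^2\le\min_{v\in\mathcal W}\|v-\hat b\|^2+(\epsilon/10)^2. \tag{6}$$
The method stops after $\Lambda^C$ iterations, and returns $0$ if it has found no feasible point.

**Lemma 5.5** (Few-shot estimation). *Suppose the conclusions of Lemmas 5.1 and 5.3 hold and $2/\Lambda\le\epsilon\le1/2$. Given $CK^8\epsilon^{-4}\log(2K/\epsilon)L^3$ fresh examples of a regular type $i$, we have $\|U\hat v-w_i\|\le\epsilon$ with probability at least $1-1/\Lambda$.*

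## 6 Related work

**Table 1.** Requirements for balanced mixtures at constant separation, noise and accuracy. Logarithmic factors are omitted except in the last row. The integer $q$ is a parameter of the algorithm.

| Reference | Design | Largest training task | Number of such tasks |
|---|---|---|---|
| [KSS+20] | sub-Gaussian | $\sqrt k$ | $k^{3/2}$ |
| [KSKO20] | Gaussian | $qk^{\Theta(1/q)}$ | $k^{\Theta(q)}$ |
| [JSK+23] | heavy-tailed, type-dependent | $\sqrt k$ | $k^{3/2}$ |
| [DKK+25] | certifiably bounded moments | $O_q(k^{\Theta(1/q)})$ | $(qd)^{O(q)}\mathrm{poly}(k)$ |
| [DK25, CQW26], density estimation | Gaussian, with Gaussian noise | $1$ | $\mathrm{poly}(d,k)$ |
| Theorem 2, prediction | sub-Gaussian | $2$ | $d\,\mathrm{poly}(k)$ |
| Corollary 4.2, recovery | sub-Gaussian | $\log^3k$ | $k\log k$ |

**Regression from batches.** The closest works are [KSS+20] and [KSKO20]. The algorithms of [DJKS23, JSK+23, DKK+25] allow adversarial batches or type-dependent designs, which we do not. Sub-Gaussian laws have certifiably bounded moments [DHPT25], so [DKK+25] covers our designs. It needs quasi-polynomial resources to reach polylogarithmic task size.

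**Mixed linear regression.** For Gaussian designs, [DK20] gives quasi-polynomial algorithms. Polynomial-time density estimation is due to [DK25, CQW26], and the latter also recovers the vectors in the noiseless case. Algorithm 2 borrows the idea of alternating tensor products with rank-$k$ compression from Liu and Li [LL22] and Diakonikolas and Kane [DK25]. Those methods rely on unbiased estimators of $\sum_ip_iw_i^{\otimes q}$. For large $q$, pairs provide no such estimator in our model, so we compress functions in $L^2(\mathcal P_x)$ instead.

Non-identifiability under discrete designs is well known for tasks of size one [Hen00, DMP23]. The counting argument in Proposition 4.4 is of a kind used in discrete tomography [MPS08].

**Convex geometry.** Projection estimators governed by Gaussian width are studied in [PVY17]. Representing exponentials by repeated squaring is a standard device in conic optimization [BN01]. Lemma 5.4 follows by trace duality from theorems of Talagrand and Pisier, and we do not claim it as new. Related arguments appear in [Pis17], and [BK25] proves a comparison of this kind for log-concave vectors.

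## 7 Discussion

In the model of [KSS+20], heavy tasks can be necessary for identifying the prior, but they are never necessary for predicting from polylogarithmically many examples.

Three questions remain. The first is whether $\log^3k$ can be reduced to $\log k$. The whole loss comes from Lemma 5.4. For a Gaussian design that lemma is not needed, and our proof gives the optimal $O(\log k)$. The second is whether $\tilde O(dk^2)$ pairs suffice. The third is whether pairs suffice when the design depends on the type, since Algorithm 2 uses a single Gram matrix for all types.

# Appendix

We use the following standard bounds throughout. If $Z$ is $K$-sub-Gaussian and $\|v\|\le1$, then $\mathbb P(|\langle v,Z\rangle|>u)\le2e^{-u^2/2K^2}$ and $\|\langle v,Z\rangle\|_{L^q}\le CK\sqrt q\,\|v\|$. Isotropy forces $K\ge1$. For fixed $U$, the vector $\tilde x$ is isotropic and $K$-sub-Gaussian, so $\mathbb E\|\tilde x\|^4\le CK^4k^2$.

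In a regular type, $y$ is $\sqrt2K$-sub-Gaussian and $\mathbb E_i[yx]=w_i$. By isotropy and Cauchy–Schwarz, for every $T>0$,
$$\big\|\mathbb E_i[y\mathbf 1\{|y|\le T\}x]-w_i\big\|\le\big\|y\mathbf 1\{|y|>T\}\big\|_{L^2}. \tag{7}$$

## A Proof of Theorem 1

The steps use disjoint pairs, so we may condition on the output of earlier steps. Apply Lemma 5.1, then Lemma 5.2 for $2H$ values of $\lambda$, then Lemma 5.3. The total failure probability is at most $(2H+1)/J+3\Lambda^{-3/2}\le1/\Lambda$.

Part (a) follows from (1) and Lemma 5.3(a). Part (b) follows from Lemma 5.3(b) and Lemma 5.4 with $Z=\tilde x$, since $r\le\Lambda$. The resource bounds hold because $J,R,H,m\le\Lambda^C$. ∎

### A.1 Proof of Lemma 5.1

Let $\bar w_i=\mathbb E_i[\bar yx]$. The examples of a pair are independent given the type, so $\mathbb E\hat M=\sum_ip_i\bar w_i\bar w_i^\top$.

For a unit vector $u$, the variable $\bar y\bar y'\langle u,x\rangle\langle u,x'\rangle$ has sub-exponential norm at most $CR^2K^2$. Apply Bernstein's inequality on a $1/4$-net of the sphere. With $n\ge d+\log J$ pairs, with probability $1-1/J$,
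$$\|\hat M-\mathbb E\hat M\|\le CR^2K^2\sqrt{(d+\log J)/n}.$$
This is at most $J^{-4}$ for $n=d\Lambda^C$. For regular $i$, Fact D.3 then gives $\|(I-UU^\top)\bar w_i\|\le\sqrt{2\Lambda}\,J^{-2}$. By (7), $\|\bar w_i-w_i\|\le\|y\|_{L^4}^2/R\le CK^2J^{-4}$. The two bounds sum to at most $1/J$. ∎

### A.2 Proof of Lemma 5.2

For regular $i$ and $|\theta|\le\lambda_*$, sub-Gaussianity gives
$$\|e^{\theta\langle w_i,x\rangle}\|_{L^4}\le e^{2K^2\theta^2}\le\sqrt\Lambda,\qquad\|e^{2\theta y}\|_{L^2}\le e^{8K^2\theta^2}\le\sqrt\Lambda. \tag{8}$$

Condition on the iterations before iteration $j$, and let $\Sigma=\mathbb E\hat\Sigma$ and $\Gamma=\mathbb E\hat\Gamma$. We have $0\le\psi\le R$ and $\mathbb E\|\Phi\|^4\le CR^4K^4k^2$. By Chebyshev's inequality in Frobenius norm, $\Lambda^C$ pairs ensure
$$\|\hat\Sigma-\Sigma\|\le R^{-4},\qquad\|\hat\Gamma-\Gamma\|\le R^{-4} \tag{9}$$
with probability $1-J^{-2}$. So (9) holds in all iterations with probability $1-1/J$, and we assume this from now on.

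We first show that compression only adds to the error, without multiplying it.

**Lemma A.1.** *Let $i$ be regular and $f(x)=e^{jh\langle w_i,x\rangle}$. There is a vector $a$ with $\|a\|\le\sqrt\Lambda$ such that, for every $u$,*
$$\|f-\langle a,\phi_j\rangle\|_{L^2}\le\|f-\langle u,\Phi\rangle\|_{L^2}+\frac{2\|u\|}{R}+\frac{4\Lambda}{\sqrt R}.$$

*Proof.* By (9) and the definition of $S$, we have $S\succeq\Sigma$, $S\succeq R^{-2}I$ and $\|S-\Sigma\|\le2R^{-2}$. Define a linear map into $L^2(\mathcal P_x)$, and its adjoint, by
$$\mathsf Bc=\langle c,S^{-1/2}\Phi\rangle,\qquad\mathsf B^*F=\mathbb E[F(x)S^{-1/2}\Phi(x)].$$
Since $S\succeq\Sigma$, both maps are contractions, and so is $I-\mathsf{BB}^*$. Set $a=V^\top\mathsf B^*f$. Then $\|a\|\le\|f\|_{L^2}\le\sqrt\Lambda$. There are three sources of error.

*Regression.* A direct calculation gives $(I-\mathsf{BB}^*)\langle u,\Phi\rangle=\mathsf BS^{-1/2}(S-\Sigma)u$. This has norm at most $2\|u\|/R$. Hence
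$$\|f-\mathsf{BB}^*f\|_{L^2}\le\|f-\langle u,\Phi\rangle\|_{L^2}+2\|u\|/R.$$

*Rank reduction.* For every type $l$, let $F_l(x)=\mathbb E_l[\psi(y)\mid x]$. The design is shared and the two examples are independent given the type. Therefore
$$S^{-1/2}\Gamma S^{-1/2}=\sum_{l=1}^kp_l(\mathsf B^*F_l)(\mathsf B^*F_l)^\top.$$
By (9), the empirical version is within $R^{-2}$ of this matrix. Fact D.3 gives $\|(I-VV^\top)\mathsf B^*F_i\|\le\sqrt{2\Lambda}/R$.

The noise is independent of $x$, so $\mathbb E_i[e^{jhy}\mid x]=\mu f$ with $\mu=\mathbb E_ie^{jh\xi}$. It is also centered, so $\mu\ge1$ by Jensen's inequality. Since $0\le e^{jhy}-\psi(y)\le e^{2jhy}/R$, (8) gives $\|F_i-\mu f\|_{L^2}\le\sqrt\Lambda/R$. Combining these bounds,
$$\|\mathsf{BB}^*f-\langle a,\chi\rangle\|_{L^2}\le\|(I-VV^\top)\mathsf B^*f\|\le3\sqrt\Lambda/R.$$

*Truncation.* Since $\mathbb E\|\chi\|^2\le k$, the event $\|\chi\|>R$ has probability at most $k/R^2$. The function $f-\langle a,\phi_j\rangle$ equals $f$ on this event and $f-\langle a,\chi\rangle$ off it. Truncation therefore adds at most $\|f\|_{L^4}(k/R^2)^{1/4}\le\Lambda/\sqrt R$.

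Summing the three bounds proves the lemma. ∎

Now fix a regular $i$. Write $s=\langle w_i,x\rangle$, $\tilde s=\langle\tilde w_i,\tilde x\rangle$ and $f_j=e^{jhs}$. Let $a_0=1$, and let $a_j$ be the vector from Lemma A.1. Put $\hat f_j=\langle a_j,\phi_j\rangle$ and $e_j=\|f_j-\hat f_j\|_{L^2}$, so that $e_0=0$.

In iteration $j$, choose $u=a_{j-1}\otimes(1,h\tilde w_i)$. Then $\|u\|\le\sqrt{2\Lambda}$ and
$$f_j-\langle u,\Phi\rangle=f_{j-1}(e^{hs}-1-hs)+hf_{j-1}(s-\tilde s)+(f_{j-1}-\hat f_{j-1})(1+h\tilde s).$$
We bound the three terms in $L^2$ using Hölder's inequality, (8), and $|h|K\le\sqrt L/J$.

The first term equals $h^2s^2\int_0^1(1-\vartheta)e^{(j-1+\vartheta)hs}\,d\vartheta$. Its norm is at most $Ch^2K^2\sqrt\Lambda\le C\Lambda/J^2$.

By (1), $\|s-\tilde s\|_{L^4}\le CK/J$. So the second term also has norm at most $C\Lambda/J^2$.

For the third term, let $B=6K\sqrt{\log R}=12K\sqrt{\log J}$. Then
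$$\|\tilde s\mathbf 1\{|\tilde s|>B\}\|_{L^4}\le\|\tilde s\|_{L^8}(2R^{-18})^{1/8}\le CK/R^2.$$
Also $\|f_{j-1}-\hat f_{j-1}\|_{L^4}\le2\sqrt\Lambda R$, because $\|\phi_{j-1}\|\le R$ everywhere. Splitting $\tilde s$ at level $B$ bounds the norm of the third term by $(1+|h|B)e_{j-1}+C|h|K\sqrt\Lambda/R$.

Since $\sqrt R=J^2$, Lemma A.1 now gives
$$e_j\le(1+|h|B)\,e_{j-1}+C\Lambda/J^2.$$
Finally, $J|h|B\le\lambda_*B=\sqrt{L\log J}\le(L+\log J)/2$. Hence
$$e_J\le J\cdot\frac{C\Lambda}{J^2}\cdot\sqrt{\Lambda J}=C\Lambda^{3/2}J^{-1/2}\le\Lambda^{-15}.\qquad∎$$

### A.3 Proof of Lemma 5.3

**Part (a).** Consider the following bounds, for all regular $i$ and all $n\in[m]$.

- $|\langle w_i,x_n\rangle|\le5K\sqrt L$. This fails with probability at most $2km\Lambda^{-25/2}$.
- Each of the $2H$ approximations in (2) has error at most $\Lambda^{-10}$ at $x_n$. By Chebyshev's inequality, this fails with probability at most $2Hkm\Lambda^{-10}$.
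- $|\langle w_i-U\tilde w_i,x_n\rangle|\le\Lambda^{-10}$ and $\|(1,\tilde x_n)\|\le R$. This fails with probability at most $km\Lambda^{20}/J^2+m(k+1)/R^2$.

These probabilities sum to at most $\Lambda^{-2}$. Assume that all the bounds hold.

Fix a regular $i$ and a sign. Take $v=\tilde w_i$, and take $a_1,\dots,a_H$ from (2). At a point $x_n$, write
$$A_\ell=\langle a_\ell,\varphi_\ell(x_n)\rangle,\qquad E_\ell=e^{\varsigma\lambda_\ell\langle w_i,x_n\rangle}.$$
Then $E_{\ell+1}=E_\ell^2$ and $E_\ell\le e^{5L/12}\le\sqrt\Lambda$.

We have $|A_\ell-E_\ell|\le L^2\Lambda^{-10}$ for all $0\le\ell\le H$. For $\ell\ge1$ this is the second bound above. For $\ell=0$, use the third bound together with $|\lambda_0\langle w_i,x_n\rangle|\le L\Lambda^{-5}/2$ and the inequality $|e^u-1-u|\le u^2$ for $|u|\le1$. It follows that
$$|A_\ell^2-A_{\ell+1}|\le4\sqrt\Lambda L^2\Lambda^{-10}\le\Lambda^{-9}/4,\qquad|A_H|\le\Lambda/2.$$

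Set $M_\ell=a_\ell a_\ell^\top+R^{-3}I$. All $\|\varphi_\ell(x_n)\|\le R$, so the added multiple of $I$ changes the left side of (4) by at most $1/R$. Thus every scalar constraint holds with half of its right side to spare, and the matrix inequalities hold with slack $R^{-3}$. A perturbation of the variables of norm $R^{-4}$ changes each scalar constraint by at most $2R^{-2}$, and each $M_\ell-a_\ell a_\ell^\top$ by at most $4\Lambda R^{-4}$. It therefore preserves feasibility.

**Part (b).** Let $\mathcal F$ be the linear span, over both signs and all $\ell$, of the coordinates of $\varphi_\ell$ and the products of two coordinates of $\varphi_\ell$. It does not depend on $x_1,\dots,x_m$, and
$$\dim\mathcal F\le12(H+1)\Lambda^2\le\Lambda^{5/2}.$$
Call $x$ *covered* if $F(x)^2\le\sum_nF(x_n)^2$ for all $F\in\mathcal F$. By Fact D.4 and Markov's inequality, with probability at least $1-2\Lambda^{-3/2}$ the uncovered points have $\mathcal P_x$-measure at most $\Lambda^{-2}$.

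Fix a covered $x$, any $v\in\mathcal W$, a sign, and any solution of (3)–(5) for them. Put $A_\ell=\langle a_\ell,\varphi_\ell(x)\rangle$. The functions constrained in (4) and (5) belong to $\mathcal F$, and $\sqrt m=\Lambda^3$. Therefore
$$A_{\ell+1}\ge\varphi_\ell(x)^\top M_\ell\varphi_\ell(x)-\Lambda^{-6}\ge A_\ell^2-\Lambda^{-6},\qquad A_H\le\Lambda^4.$$

Let $Y_\ell=A_\ell-\Lambda^{-6}$. If $Y_\ell\ge1$, then
$$Y_{\ell+1}\ge(Y_\ell+\Lambda^{-6})^2-2\Lambda^{-6}\ge Y_\ell^2.$$
So either $Y_0<1$ or $Y_0^{2^H}\le\Lambda^4$. Since $2^H=\Lambda^5$, in both cases $Y_0\le e^{4L\Lambda^{-5}}\le1+8L\Lambda^{-5}$.

Now $A_0=1+\varsigma\lambda_*\Lambda^{-5}\langle v,\tilde x\rangle$, so
$$\varsigma\langle v,\tilde x\rangle\le9L/\lambda_*=108K\sqrt L.$$
This holds for both signs and all $v\in\mathcal W$. Hence $\mathsf N_{\mathcal W}(\tilde x)\le108K\sqrt L$ at every covered point.

At the other points, $\mathsf N_{\mathcal W}(\tilde x)\le2\|\tilde x\|$. By Cauchy–Schwarz, they contribute at most $4(\mathbb E\|\tilde x\|^4)^{1/2}\Lambda^{-1}\le CK^2$ to the second moment. ∎

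### A.4 Proof of Lemma 5.4

For $\eta>0$, consider the norm $\mathsf N=\mathsf N_S+\eta\|\cdot\|$ and its dual norm $\mathsf N^*$. The gradient $F=\nabla\mathsf N$ exists almost everywhere and satisfies $\mathsf N^*(F(g))\le1$ and $\langle F(g),g\rangle=\mathsf N(g)$. Put $A=\mathbb E[F(g)g^\top]$. Then $\operatorname{tr}A=\mathbb E\,\mathsf N(g)$.

Apply Fact D.1 to the set $\{A^\top u:\mathsf N(u)\le1\}$, and then Fact D.2 to the norm $\mathsf N^*$. This gives
$$\|\mathsf N^*(AZ)\|_{L^2}\le CK\,\mathbb E\,\mathsf N^*(Ag)\le CK\log(r+1).$$
By isotropy and Cauchy–Schwarz,
$$\mathbb E\,\mathsf N(g)=\operatorname{tr}A=\mathbb E\langle Z,AZ\rangle\le\|\mathsf N(Z)\|_{L^2}\,\|\mathsf N^*(AZ)\|_{L^2}.$$
Combine the two displays and let $\eta\to0$. ∎

## B Proof of Theorem 2

### B.1 Proof of Lemma 5.5

Put $\theta=\epsilon/10$ and $b=\mathbb E\hat b$, and let $\tau_0$ be the number of examples. By (7), Hölder's inequality and the choice of $T$,
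$$\|b-\tilde w_i\|\le CKe^{-T^2/16K^2}\le\theta.$$

The clipped labels are bounded by $T$, so each centered summand of $\hat b$ is $CTK$-sub-Gaussian. Thus $\hat b-b$ is $CTK/\sqrt{\tau_0}$-sub-Gaussian. Lemmas 5.3 and 5.4 give $\omega(\mathcal W)\le CK^2L^{3/2}$. By Fact D.1, with probability at least $1-1/\Lambda$,
$$\mathsf N_{\mathcal W}(\hat b-b)\le CTK^3L^{3/2}/\sqrt{\tau_0}\le\theta^2.$$

On this event, the objective in (6) varies by $O(1)$ over $\mathcal W$. The lift lies in a ball of radius $\Lambda^C$ and contains a ball of radius $R^{-4}$. By Fact D.5, the ellipsoid method achieves (6).

Let $D=\|\hat v-\tilde w_i\|$. Since $\tilde w_i\in\mathcal W$, expanding (6) gives
$$D^2\le2\langle\hat b-\tilde w_i,\hat v-\tilde w_i\rangle+\theta^2\le4\,\mathsf N_{\mathcal W}(\hat b-b)+2\theta D+\theta^2\le2\theta D+5\theta^2.$$
So $D\le(1+\sqrt6)\theta\le\epsilon/2$. Together with (1), this gives $\|U\hat v-w_i\|\le\epsilon$. ∎

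### B.2 Reaching the noise level

Set $\beta_0=0$ and $\rho_j=\max\{2^{-j},\sigma\}$, so that $\rho_0=1$ and $\rho_\kappa=\sigma$. In round $j=0,\dots,\kappa$, take fresh pairs and unused examples of the new task. Replace every label by
$$(y-\langle\beta_j,x\rangle)/\rho_j.$$
Run Algorithm 1 with accuracy $1/2$ if $j<\kappa$, and with accuracy $\epsilon$ if $j=\kappa$. Set $\beta_{j+1}=\beta_j+\rho_jU\hat v$. The output is $\hat\beta=\beta_{\kappa+1}$.

With probability at least $1-k/\Lambda$ we have $p_z\ge1/\Lambda$. Condition on such a type $z$, and suppose $\|w_z-\beta_j\|\le\rho_j$. This is true for $j=0$.

Given the earlier rounds, the relabelled tasks satisfy Assumption 1(i). Type $z$ has regression vector $(w_z-\beta_j)/\rho_j$ and noise parameter $s_z/\rho_j\le1$, so it is regular. By Appendix A and Lemma 5.5, the round succeeds with probability at least $1-2/\Lambda$. For $j<\kappa$, success gives $\|w_z-\beta_{j+1}\|\le\rho_j/2\le\rho_{j+1}$. For $j=\kappa$, it gives $\|w_z-\hat\beta\|\le\epsilon\sigma$.

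The total failure probability is at most $(k+2\kappa+2)/\Lambda\le\delta$. Summing the costs of the rounds gives the stated bounds. Finally, isotropy and the independence of the noise give $\mathbb E_z(\langle\hat\beta,x\rangle-y)^2=\mathbb E_z\xi^2+\|\hat\beta-w_z\|^2$ for a test example. ∎

### B.3 Proof of Corollary 4.2

Some type is missing with probability at most $ke^{-n_Hp_{\min}}\le\delta/2$. Apply Theorem 2 to each heavy task and take a union bound.

For the second claim, use the noise bound $\sigma'=\max\{\sigma,\Delta/5\}$ and the accuracy $\epsilon=\Delta/(10\sigma')\le1/2$. Every estimate is then within $\Delta/10$ of its target. So two tasks have the same type exactly when their estimates are within $\Delta/2$. ∎

## C Proofs of the lower bounds

**Proof of Proposition 4.4.** Let $Q=2^{6t}$ and $G=[Q]^{2t}$. For $A\subseteq G$, record the counts
$$|\{w\in A:Xw=b\}|,\qquad X\in\{\pm1\}^{t\times2t},\quad b\in\{-2tQ,\dots,2tQ\}^t.$$
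There are at most $(4^t\cdot5tQ)^t$ counts, and each takes at most $|G|+1\le2^{18t^2}$ values. For $t\ge2$ we have $18t^2<(16^t/5t)^t$, and hence
$$18t^2(4^t\cdot5tQ)^t<Q^{2t}=|G|.$$
So there are fewer than $2^{|G|}$ records, and two distinct subsets share one. Removing their intersection leaves disjoint sets $A,B$ with equal records. Summing the counts over $b$ shows $|A|=|B|$, so both are nonempty.

For every $X$, the vector $Xw$ has the same law under the two uniform priors. This remains true after adding independent noise or discarding examples. Scaling $G$ by $1/(Q\sqrt{2t})\ge2^{-7t}$ places it in the unit ball. ∎

**Proof of Proposition 4.5.** Choose $j\in[d]$ uniformly, and use the uniform prior on $\{e_j,-e_j\}$. In a task of size one, $y$ is a uniform sign independent of $x$. So the training data is independent of $j$.

Given the new task's examples, $w$ is uniform on the $N$ signed basis vectors consistent with them. These vectors are orthogonal, so the posterior mean has squared norm $1/N$. For fixed covariates, the labels partition the $2d$ candidates into at most $2^\tau$ classes. Hence $\mathbb E[1/N]\le2^\tau/(2d)\le1/2$. The Bayes risk is at least $1/2$, and some $j$ attains at least this risk. ∎

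**Proof of Proposition 4.6.** Draw a uniform polynomial of degree less than $q$ over the field with $d$ elements. Take one fixed bit of each of its $d$ values, written as a sign. The resulting $x$ has $q$-wise independent uniform coordinates and takes at most $d^q$ values.

For $w\in\{\pm d^{-1/2}\}^d$, a label takes at most $d+1$ values. A task of size $t$ therefore has at most $(d^q(d+1))^t\le k$ outcomes.

Consider the priors on this cube that give the same task law as the uniform prior. They form a polytope defined by nonnegativity and at most $k$ linear equations, so each vertex has at most $k$ atoms. Write the uniform prior as a convex combination of vertices, and draw the true prior according to this combination. The training data is then independent of the true prior, and the new vector $w$ is uniform on the cube.

The new task's data $\mathcal D$ satisfies $I(w;\mathcal D)\le\tau\log(d+1)$. By Pinsker's inequality and the independence of the coordinates $w^{(j)}$,
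$$\mathbb E\big\|\mathbb E[w\mid\mathcal D]\big\|^2\le\frac2d\sum_jI(w^{(j)};\mathcal D)\le\frac2d\,I(w;\mathcal D)\le\frac12.$$
The Bayes risk is thus at least $1/2$, and some vertex attains at least this risk. ∎

## D Technical definitions and facts

**Fact D.1** (Talagrand's comparison theorem; [Tal87], see [Ver18, Section 8.6]). *Let $Z$ be $K$-sub-Gaussian, let $S$ be bounded, and let $u\ge0$. With probability at least $1-2e^{-u^2}$,*
$$\mathsf N_S(Z)\le CK\Big(\omega(S)+u\sup_{v\in S}\|v\|\Big).$$
*Since $\sup_{v\in S}\|v\|\le\sqrt{\pi/2}\,\omega(S)$, it follows that $\|\mathsf N_S(Z)\|_{L^2}\le CK\omega(S)$.*

**Fact D.2** (Pisier's inequality; [Pis89, Theorem 2.5] with John's theorem). *Let $\mathsf N$ be a norm on $\mathbb R^r$, and let $F:\mathbb R^r\to\mathbb R^r$ be square integrable for the Gaussian measure. Then $A=\mathbb E[F(g)g^\top]$ satisfies*
$$\|\mathsf N(Ag)\|_{L^2}\le C\log(r+1)\,\|\mathsf N(F(g))\|_{L^2}.$$

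**Fact D.3** (Gap-free perturbation). *Let $\Gamma=\sum_{i=1}^kp_ic_ic_i^\top$ with $p_i\ge0$. Let $\hat\Gamma$ be symmetric with $\|\hat\Gamma-\Gamma\|\le\gamma$, and let $V=\mathrm{top}_k(\hat\Gamma)$. Then $p_i\|(I-VV^\top)c_i\|^2\le2\gamma$ for all $i$.*

*Proof.* The claim is trivial if $VV^\top=I$. Otherwise, Weyl's inequality bounds the $(k+1)$-st eigenvalue of $\hat\Gamma$ by $\gamma$. So every unit vector $u$ orthogonal to the columns of $V$ satisfies $p_i\langle u,c_i\rangle^2\le u^\top\Gamma u\le2\gamma$. ∎

**Fact D.4** (Leverage of a fresh point). *Let $\mathcal F$ be a linear space of functions of dimension $D$, and let $x_0,\dots,x_m$ be i.i.d. With probability at least $1-2D/(m+1)$, every $F\in\mathcal F$ satisfies $F(x_0)^2\le\sum_{n=1}^mF(x_n)^2$.*

*Proof.* Let $P$ be the orthogonal projector onto $\{(F(x_n))_{n=0}^m:F\in\mathcal F\}$. Then $F(x_0)^2\le P_{00}\sum_{n=0}^mF(x_n)^2$, so the conclusion holds whenever $P_{00}\le1/2$. By exchangeability, $\mathbb EP_{00}=\mathbb E\operatorname{tr}P/(m+1)\le D/(m+1)$. Apply Markov's inequality. ∎

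**Fact D.5** (Ellipsoid method; [BN01, Lecture 5]). *Suppose a compact convex set in $\mathbb R^N$ has a separation oracle, lies in a known ball of radius $r_2$, and contains a ball of radius $r_1$. Suppose a convex function with a value and subgradient oracle varies by at most $B$ on the set. Then $O\big(N^2\log(2+Br_2/(\eta r_1))\big)$ iterations find a point of the set whose value is within $\eta\in(0,B]$ of the minimum.*
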